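\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,upgreek}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,urlcolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\coloneqq}
\newcommand{\Lip}{\mathrm{Lip}}

\title[A short proof of Hoeffding's inequality for Markov models]
{A short proof of Hoeffding's inequality for non-irreducible Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

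\begin{abstract}
We give a short proof of the Hoeffding inequality of Sandri\'c and \v Sebek
for Markov models which are uniformly ergodic in the
$\mathrm{L}^1$-Wasserstein distance. It consists of Taylor's formula for the
hyperbolic cosine followed by Gr\"onwall's lemma, and it covers both tails, in
discrete and continuous time, at once. The Poisson equation, martingales and
Hoeffding's lemma are not used. The bound obtained is stronger than the
original one, once a square missing from the original statement is restored.
We show that without this square the statement is false.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $\xi_0,\xi_1,\dots$ be independent centered random variables with
$|\xi_i|\le b$, and write $S_t\df\xi_0+\cdots+\xi_t$. The inequality of
W.~Hoeffding \cite{Hoe} says that these sums have Gaussian tails:
\[
\Prob\bigl(|S_{t-1}|>\varepsilon t\bigr)\le
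2\exp\bigl\{-\varepsilon^2t/(2b^2)\bigr\},\qquad \varepsilon>0.
\]
P.~W.~Glynn and D.~Ormoneit \cite{GO} proved a bound of the same kind for
functions of a uniformly ergodic Markov chain. N.~Sandri\'c and S.~\v Sebek
\cite{SS} observed that, for Lipschitz functions, ergodicity may be measured in
the Wasserstein distance, so that the model need not be irreducible. Both
proofs turn the sum into a martingale by solving a Poisson equation, and then
apply Hoeffding's lemma to the increments of this martingale.

In this article, we prove the theorem of \cite{SS} without this reduction and
without any earlier concentration inequality. The point is that the expected
hyperbolic cosine of the centered sum, viewed as a function of time, satisfies
a linear integral inequality.

\section{Main result}\label{S2}

We work in the setting of \cite{SS}. The state space $(\Sp,\mathsf{d})$ is
Polish and carries its Borel $\sigma$-algebra. The time set $\T$ is either
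$\ZZ_+$ or $\R_+$, and $\uptau$ is accordingly the counting or the Lebesgue
measure on it. Let $\{X_t\}_{t\in\T}$ be a time-homogeneous conservative Markov
model on $\Sp$ with filtration $\{\mathcal{F}_t\}_{t\in\T}$, laws
$\{\Prob_x\}_{x\in\Sp}$ and transition function $\mathcal{P}^t(x,\D y)$. For
$\T=\R_+$ it is assumed to be progressively measurable. We write
$\upmu(f)\df\int_\Sp f\,\D\upmu$ and $\mathcal{P}^tf(x)\df\EE_x[f(X_t)]$.

The $\mathrm{L}^1$-Wasserstein distance $\mathscr{W}(\upmu_1,\upmu_2)$ is the
infimum of $\int\mathsf{d}(x,y)\,\Pi(\D x,\D y)$ over all couplings $\Pi$ of
$\upmu_1$ and $\upmu_2$. If $f$ is bounded and has Lipschitz constant
$\Lip(f)$, then integrating $|f(x)-f(y)|\le\Lip(f)\mathsf{d}(x,y)$ against
$\Pi$ gives
\begin{equation}\label{eq:W}
|\upmu_1(f)-\upmu_2(f)|\le\Lip(f)\,\mathscr{W}(\upmu_1,\upmu_2).
\end{equation}

\begin{theorem}\label{TM}
Suppose that $\{X_t\}_{t\in\T}$ has an invariant probability measure $\uppi$
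with
\begin{equation}\label{eq:gamma}
\gamma\df\sup_{x\in\Sp}\int_\T
\mathscr{W}\bigl(\mathcal{P}^t(x,\cdot),\uppi\bigr)\,\uptau(\D t)<\infty.
\end{equation}
For a bounded Lipschitz function $f\colon\Sp\to\R$ put
$S_{t-1}\df\int_{[0,t)}f(X_s)\,\uptau(\D s)$. Then, for all $x\in\Sp$,
$t\in\T\setminus\{0\}$ and $\varepsilon>0$,
\begin{equation}\label{eq:main}
\Prob_x\bigl(|S_{t-1}-\uppi(f)t|>\varepsilon t\bigr)\le
2\exp\left\{\frac{-\varepsilon^2t}
{4\,\Lip(f)\gamma\,\lVert f-\uppi(f)\rVert_\infty}\right\}.
\end{equation}
In particular, with $t_*\df t$ for $\T=\ZZ_+$ and $t_*\df t+1$ for $\T=\R_+$,
\begin{equation}\label{eq:SS}
\Prob_x\bigl(|S_{t-1}-\uppi(f)t|>\varepsilon t\bigr)\le
2\exp\left\{\frac{-(\varepsilon t-2\Lip(f)\gamma)^2}
{8\,(\Lip(f)\gamma+\lVert f\rVert_\infty)^2\,t_*}\right\}.
\end{equation}
A bound whose denominator vanishes is read as $0$.
\end{theorem}

\begin{remark}\label{RM}
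Inequality \eqref{eq:SS} is the main theorem of \cite{SS}, with one necessary
correction. In the arXiv text of \cite{SS} the factor
$K\df\Lip(f)\gamma+\lVert f\rVert_\infty$ in the denominator is not squared.
That bound changes when $f$ and $\varepsilon$ are multiplied by the same
constant, and it is false in general (see Example~\ref{EX1}). The square is
lost where Hoeffding's lemma is applied to increments bounded by $2K$: the
lemma gives $\E^{2\theta^2K^2}$ rather than $\E^{2\theta^2K}$. With this
repaired, the argument of \cite{SS} yields exactly \eqref{eq:SS}. The two
versions agree when $f$ is normalized so that $K=1$. Our proof also gives the
unsquared version whenever $\Lip(f)\gamma\le1$, and whenever
$\lVert f\rVert_\infty\le1$ and $\varepsilon t\ge\Lip(f)\gamma$.
\end{remark}

In contrast to \eqref{eq:SS}, the bound \eqref{eq:main} has no shift in the
numerator, and its denominator is linear in $\gamma$. Example~\ref{EX2} shows
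that the constant $4$ cannot be lowered.

\section{Literature review}\label{S3}

Three lines of work are relevant here. The first is the martingale method of
\cite{GO}, which is also used in \cite{LL} and \cite{SS}. One constructs a
bounded solution of the Poisson equation, checks that it produces a martingale,
cuts this martingale into bounded increments, estimates them one after another
by the conditional form of Hoeffding's lemma, and accounts for the boundary
terms. In \cite{CGSS} the discrete-time case of \cite{SS} is extended to
integral probability metrics and the constants are refined. That proof again
rests on Hoeffding's lemma for martingale differences, and the denominator is
quadratic in the analogue of $\gamma$. Of the proof in \cite{SS} we keep only
the opening observation, that \eqref{eq:W} and \eqref{eq:gamma} bound the time
integral of $|\mathcal{P}^tf-\uppi(f)|$, and the usual final appeal to Markov's
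inequality.

The second is the spectral method (see \cite{LP} and \cite{FJS}), for which a
short proof has recently been given in \cite{Kac}. It requires a spectral gap
in $\mathrm{L}^2(\uppi)$ and an initial law having a density with respect to
$\uppi$. Neither is assumed in Theorem~\ref{TM}.

The third, and the closest to our argument, concerns weakly dependent
sequences. The idea of expanding a convex function of the sum by Taylor's
formula along the partial sums, and then conditioning the future summands on
the past, is taken from E.~Rio \cite[Chapter 2]{Rio}. He uses it to bound all
even moments by induction, and derives a Hoeffding inequality from these
bounds. For $\T=\ZZ_+$ his inequality gives an estimate of the form
\eqref{eq:main} with other numerical constants, so we do not claim the linear
dependence on $\gamma$ as new. Related exponential inequalities are proved in
\cite{DP} and \cite{Del}. For Markov processes, the same conditioning underlies
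Kac's moment formula (see \cite{FP}), and Gr\"onwall's lemma is used in
\cite{HL} on the way to Bernstein inequalities under an $\mathrm{L}^2(\uppi)$
assumption. What we do is to apply the expansion directly to the hyperbolic
cosine, with time as a continuous variable. This function is positive,
proportional to its second derivative, and flat at the origin. A single
integral inequality then replaces the induction on moments, and no term
accounting for the initial state appears.

\section{Proof of Theorem \ref{TM}}\label{S4}

Put $g\df f-\uppi(f)$, $b\df\lVert g\rVert_\infty$ and $c\df\Lip(f)\gamma$. For
real $s\ge0$ let $[s]$ be the largest element of $\T$ not exceeding $s$, and
define
\[
Y_s\df g(X_{[s]})\qquad\text{and}\qquad A_s\df\int_0^sY_u\,\D u.
\]
Both variables are $\mathcal{F}_{[s]}$-measurable, and $A_t=S_{t-1}-\uppi(f)t$
for $t\in\T$. For real $0\le s\le t$, the Markov property, \eqref{eq:W} and
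\eqref{eq:gamma} give
\begin{equation}\label{eq:future}
\bigl|\EE_x[A_t-A_s\mid\mathcal{F}_{[s]}]\bigr|
=\left|\int_s^t\mathcal{P}^{[u]-[s]}g(X_{[s]})\,\D u\right|
\le\int_\T\bigl|\mathcal{P}^rg(X_{[s]})\bigr|\,\uptau(\D r)\le c.
\end{equation}
(For $\T=\ZZ_+$, note that $u\mapsto[u]-[s]$ takes each of its values on an
interval of length at most one.)

Fix $\theta>0$. Along every path, the function
$s\mapsto\cosh(\theta A_s)+\theta\sinh(\theta A_s)(A_t-A_s)$ is Lipschitz on
$[0,t]$. It equals $1$ at $s=0$ and $\cosh(\theta A_t)$ at $s=t$. Integrating
its derivative, in which the two terms containing $\sinh$ cancel, we get
Taylor's formula
\[
\cosh(\theta A_t)=1+\theta^2\int_0^t\cosh(\theta A_s)\,Y_s\,(A_t-A_s)\,\D s.
\]
The integrand is bounded, so we may take expectations under the integral sign
and condition on $\mathcal{F}_{[s]}$. By \eqref{eq:future} and $|Y_s|\le b$,
the continuous function $m(t)\df\EE_x[\cosh(\theta A_t)]$ satisfies
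\[
m(t)\le1+\theta^2bc\int_0^tm(s)\,\D s,\qquad t\ge0.
\]
Hence $m(t)\le\E^{\theta^2bct}$ by Gr\"onwall's lemma (the right-hand side
above, multiplied by $\E^{-\theta^2bct}$, starts at $1$ and has non-positive
derivative). Markov's inequality now yields
\[
\Prob_x\bigl(|A_t|>\varepsilon t\bigr)
\le\frac{m(t)}{\cosh(\theta\varepsilon t)}
\le2\E^{\theta^2bct-\theta\varepsilon t}.
\]
Taking $\theta=\varepsilon/(2bc)$, or letting $\theta\to\infty$ if $bc=0$,
proves \eqref{eq:main}.

To obtain \eqref{eq:SS} we only have to compare constants. Recall that
$K=c+\lVert f\rVert_\infty$. If $\varepsilon t\ge c$, then
$(\varepsilon t-2c)^2\le\varepsilon^2t^2$ and
$4bct\le8c\lVert f\rVert_\infty t\le8K^2t_*$, so \eqref{eq:main} implies
\eqref{eq:SS}. If $\varepsilon t<c$, then
$(\varepsilon t-2c)^2\le4c^2\le4K^2t_*$, so the right-hand side of
\eqref{eq:SS} is at least $2\E^{-1/2}>1$. \qed

\medskip

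The last assertion of Remark~\ref{RM} follows from the same comparison with $K$
in place of $K^2$. Indeed, $c\lVert f\rVert_\infty\le K$ if $c\le1$ or
$\lVert f\rVert_\infty\le1$, and $c^2\le K$ if $c\le1$.

\section{Examples}\label{S5}

We begin with the counterexample announced in Remark~\ref{RM}.

\begin{example}[Random signs]\label{EX1}
Let $\Sp=\{-1,1\}$ with $\mathsf{d}(x,y)=|x-y|$, and let $\uppi$ be the uniform
distribution. The state is replaced by an independent sample from $\uppi$ at
every step if $\T=\ZZ_+$, and at the jump times of a Poisson process of rate
one if $\T=\R_+$. In the first case
$\mathscr{W}(\mathcal{P}^t(x,\cdot),\uppi)$ equals $1$ for $t=0$ and vanishes
for $t\ge1$. In the second it equals $\E^{-t}$. Thus $\gamma=1$ in both cases.

For $a>0$ take $f(x)=ax$, $t=4$ and $\varepsilon=3a/4$. Then $\uppi(f)=0$ and
$\Lip(f)=\lVert f\rVert_\infty=a$. With probability at least
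$\min\{1/8,\E^{-4}\}=\E^{-4}$ the model stays in its initial state during
$[0,4)$, and then $|S_3|=4a>\varepsilon t$. On the other hand, without the
square the right-hand side of \eqref{eq:SS} would be
\[
2\exp\left\{\frac{-a^2}{16at_*}\right\}\le2\E^{-a/80},
\]
which is smaller than $\E^{-4}$ for $a=400$. Here
$\varepsilon t>2\Lip(f)\gamma$, so a restriction to that range would not save
the unsquared bound. \qed
\end{example}

The same model shows that the constant in \eqref{eq:main} is the right one.

\begin{example}[Optimality of the constant]\label{EX2}
Consider the continuous-time model of Example~\ref{EX1} with $f(x)=x$, so that
$\Lip(f)\gamma\lVert f-\uppi(f)\rVert_\infty=1$. By the central limit theorem
for irreducible Markov processes on a finite set, $S_{t-1}/\sqrt t$ converges
in law to a centered normal variable $Z$ with variance
\[
2\int_0^\infty\uppi(f\,\mathcal{P}^sf)\,\D s=2\int_0^\infty\E^{-s}\,\D s=2.
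\]
Suppose that \eqref{eq:main} holds with some $\kappa>0$ in place of $4$.
Choosing $\varepsilon=z/\sqrt t$ and letting $t\to\infty$, we get
$\Prob(|Z|>z)\le2\E^{-z^2/\kappa}$ for all $z>0$. Since
$z^{-2}\log\Prob(|Z|>z)\to-1/4$ as $z\to\infty$, this forces $\kappa\ge4$. \qed
\end{example}

Finally, we compare the two bounds on a non-irreducible chain considered in
\cite{SS}.

\begin{example}[Autoregressive model]\label{EX3}
On $\Sp=[0,1]$ with the Euclidean metric let $X_{t+1}=X_t/2+\xi_{t+1}$, where
the $\xi_i$ are independent and uniform on $\{0,1/2\}$. The rational and the
irrational points form two disjoint absorbing sets, and the Lebesgue measure
$\uppi$ is invariant. Run two copies of the chain with the same $\xi_i$, one
from $x$ and one from an independent point $U$ with law $\uppi$. This coupling
gives
\[
\mathscr{W}\bigl(\mathcal{P}^t(x,\cdot),\uppi\bigr)
\le2^{-t}\,\EE|x-U|\le2^{-t-1}.
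\]
For $x=0$ the means of the two laws differ by exactly $2^{-t-1}$, so
$\gamma=1$. With $f(x)=x$, inequality \eqref{eq:main} reads
\[
\Prob_x\bigl(|S_{t-1}-t/2|>\varepsilon t\bigr)\le2\E^{-\varepsilon^2t/2},
\]
while \eqref{eq:SS} gives $2\exp\{-(\varepsilon t-2)^2/(32t)\}$. \qed
\end{example}

\end{document}
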